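# Optimal depth compression of Residual Neural Networks via discrete rough paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayer, Friz and Tapia bound the sensitivity of a Residual Neural Network by a rough $p$-variation norm of its weights, uniformly in the depth. We ask how many layers a network with bounded norm actually needs. For vector fields of regularity $\gamma$, with $1\le p<\gamma\le\max(3,2p-1)$, we construct new weights with $M$ layers that reproduce the output up to an error of order $M^{-(\gamma+1-p)/(\gamma-1+p)}$, and we show that this order is optimal. The new weights depend neither on the input nor on the vector fields. For independent weights in Brownian scaling the optimal order is $M^{-1}$. The main tool is an approximate Chow theorem for the iterated-sums signature of real time series, for which the exact Chow theorem is false.

## 1. Introduction

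A Residual Neural Network (ResNet) [HZRS16] transforms its input through a long chain of additive corrections. Bayer, Friz and Tapia [BFT23] model this chain by the controlled difference equation
$$x_{k+1}=x_k+\sum_{\mu=1}^d f_\mu(x_k)\,(w^\mu_{k+1}-w^\mu_k),\qquad x_0=\xi\in\mathbb R^m. \tag{1.1}$$
The time series $w=(w_0,\dots,w_N)$ in $\mathbb R^d$ carries the weights, and the vector fields $f_\mu$ carry the architecture. For instance, the layer $x\mapsto x+\theta\sigma(x)$ corresponds to the fields $\sigma(x^j)e_i$, with the entries of $\theta$ as increments. We call $N$ the *depth* of $w$ and write $\Phi^f_w(\xi):=x_N$ for the output.

The stability estimates of [BFT23] are expressed through a rough $p$-variation norm $|||w|||_p$. Up to constants, this is the $p$-variation of $w$ when $p<2$, and it also involves the second iterated sums when $2\le p<3$. Definition 3.3 gives it for every $p\ge1$. The constants in these estimates stay bounded as $N\to\infty$.

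If the estimates do not see the depth, one may ask whether the depth is needed. Given only a bound on $|||w|||_p$, can we replace $w$ by a time series $v$ of a prescribed depth $M$, in the *same* equation (1.1), and at what price?

For $\gamma>0$ put $j=\lceil\gamma\rceil-1$. Let $\|f\|_\gamma$ be the maximum of the supremum norms of $f_\mu,\dots,D^jf_\mu$ and of the $(\gamma-j)$-Hölder constants of $D^jf_\mu$, using Euclidean and operator norms. We measure the price by
$$D_\gamma(w,v):=\sup\big\{|\Phi^f_w(\xi)-\Phi^f_v(\xi)|:\ m\ge1,\ \|f\|_\gamma\le1,\ \xi\in\mathbb R^m\big\}.$$
The normalization of $f$ is harmless, since $\Phi^{f/L}_{Lw}=\Phi^f_w$. We write $z_k=w_{k+1}-w_k$ for the *steps* of $w$, $\ell(w)=\sum|z_k|$ for its *length*, and $Q(w)=\sum|z_k|^2$ for its *quadratic variation*.

**Theorem 1.1.** *Let $1\le p<\gamma$, $R>0$ and*
$$\rho=\rho(p,\gamma):=\frac{\gamma+1-p}{\gamma-1+p}.$$
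*There are $c,C>0$, depending only on $d,p,\gamma,R$, such that the following holds for all $M\ge1$.*

- **(a)** *Let $w$ have any depth and $|||w|||_p\le R$. Suppose that $\gamma\le\max(3,2p-1)$, or that $Q(w)\le M^{-1/2}$. Then there is $v$ of depth at most $M$ with $|||v|||_p\le C$ and*
$$D_\gamma(w,v)\le CM^{-\rho}.$$
- **(b)** *Let $d\ge2$. There are $w$ with $|||w|||_p\le R$ and $Q(w)\le M^{-1/2}$, vector fields on $\mathbb R^4$ with $\|f\|_\gamma\le1$, and an input $\xi$, such that every $v$ of depth at most $M$ satisfies*
$$|\Phi^f_w(\xi)-\Phi^f_v(\xi)|\ge cM^{-\rho}.$$

This settles both regimes considered in [BFT23]. The optimal exponent is $(3-p)/(1+p)$ for $C^2_{\mathrm b}$ fields and $p<2$, and it is $(4-p)/(2+p)$ for $C^3_{\mathrm b}$ fields and $p<3$. For larger $p$ the theorem covers the corresponding class $\gamma=\lfloor p\rfloor+1$. The bound on $|||v|||_p$ means that the compressed network is again stable, uniformly in $M$. In (b), $v$ may depend on $f$ and $\xi$, and its size is unrestricted.

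Part of the motivation in [BFT23] comes from weights that resemble Brownian motion, see also [CCRX21]. Independent weights turn out to be more compressible than their roughness suggests.

**Theorem 1.2.** *Let $w$ have steps $z_k=N^{-1/2}X_k$, $0\le k<N$, where the $X_k$ are i.i.d. and centered, with identity covariance and finite moments of all orders. For each $\varepsilon\in(0,1)$ there are $c,C>0$, independent of $M,N\geq1$, such that each of the following holds on an event of probability at least $1-\varepsilon$.*

- **(a)** *There is $v$ of depth at most $M$ with $D_3(w,v)\le C/M$.*
- **(b)** *If $M\le cN$, every $v$ of depth at most $M$ satisfies $|\Phi^f_w(\xi)-\Phi^f_v(\xi)|\ge c/M$. Here $f$ is a fixed system of smooth, compactly supported fields on $\mathbb R^4$, and $\xi$ is a fixed input.*

Since $\rho(p,\gamma)\to1$ as $\gamma\to\infty$, one might expect order almost one for all weights when the fields are smooth. This is false for every $p>1$, so some restriction as in Theorem 1.1(a) is necessary.

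**Theorem 1.3.** *Let $d\ge3$. There are fields $f\in C^\infty_{\mathrm b}$ on $\mathbb R^{14}$ and an input $\xi$ with the following property. Let $p\ge1$, $p_0=\min(p,2)$ and $R>0$. For every $M$ there is $w$ with $|||w|||_p\le R$ such that all $v$ of depth at most $M$ satisfy*
$$|\Phi^f_w(\xi)-\Phi^f_v(\xi)|\ge cM^{-(6-p_0)/(4+p_0)},$$
*where $c>0$ does not depend on $M$.*

The exponent $\rho$ has a simple explanation. A series of norm one can make about $\delta^{-p}$ oscillations of size $\delta$, from which a field of regularity $\gamma$ can extract an output of size $\delta^{\gamma+1-p}$. To imitate them, $v$ needs length $\delta^{1-p}$. With $M$ steps this forces a quadratic variation of at least $\delta^{2-2p}/M$, which (1.1) detects. The two errors balance at $M^{-\rho}$.

Replacing a rough signal, block by block, with a short path having the same iterated integrals is the geodesic approximation of Friz and Victoir [FV10, Chapter 10], which builds on Davie [Dav08]. Ferrucci, Perrée and Lyons [FPL26] optimize the storage of blockwise log-signatures, uniformly over linear equations. For Brownian signals, schemes that use only the increments on a regular grid are in general limited to strong order $1/2$ [CC80]. Higher orders have been obtained from additional information on the path [FRS24], or in the Wasserstein sense by coupling [FL15]. All these higher-order methods evaluate ODE flows or higher-order Taylor terms, so they leave the architecture (1.1). Within (1.1), the available estimate comes from merging layers. It has exponent $2/p-1$ and gives nothing for $p\ge2$ (Section 2). For algorithms that merge layers in practice see [KHJS24], and for compression in width see [WWZ26].

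The obstacle to using geodesic approximation here is that (1.1) responds to iterated *sums*. Diehl, Ebrahimi-Fard and Tapia [DET20] observed that Chow's theorem fails for these, because sums of squares are non-negative. Bellingeri and Penaguiao [BP23] obtained a version in weight two for complex time series. Our substitutes over the reals are Propositions 4.2 and 4.3. The first uses Carathéodory's theorem, as in the recombination of Litterer and Lyons [LL12]. The new point is a concavity argument that converts the resulting fractional multiplicities into actual layers. The lower bounds are related in spirit to the order barrier for splitting schemes with positive coefficients [She89].

**Remark 1.4.** The constants depend on the number $d$ of parameters per layer, and we do not track this dependence. The lower bounds use specially designed fields. For $\gamma>\max(3,2p-1)$, $p>1$ and unrestricted quadratic variation we do not determine the optimal exponent. For example, for $p=2$, $d\ge3$ and smooth fields, our results place it in $[1/2,2/3]$.

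Section 2 examines the merging of layers. Section 3 collects the analytic tools, for all $p\ge1$. In Section 4 we construct short time series with prescribed iterated sums. The three theorems are proved in Section 5, and a moment bound is deferred to Appendix A.

## 2. Compression by merging layers

The obvious way to reduce the depth is to add up the weights of consecutive layers, that is, to take for $v$ a subsequence of $w$. For $p<2$, $C^2_{\mathrm b}$ fields and a well-chosen subsequence, the Euler estimates of [Dav08] give an error of order $M^{1-2/p}$. For $p=1$ this agrees with Theorem 1.1.

No choice of subsequence does better in general. On $\mathbb R^2$ take $f_1(x,y)=(1,0)$, $f_2(x,y)=(0,\sin x)$ and $\xi=0$. Let $w$ run $2M$ times through the steps $re_1,re_2,-re_1,-re_2$, where $r=M^{-1/p_0}$ and $p_0=\min(p,2)$. By Corollary 3.6 below, $|||w|||_p$ is bounded uniformly in $M$.

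The output has $y_N=2Mr\sin r$. Each step of a subsequence changes $y$ by at most $r\sin r$. With $M$ steps, the error is therefore at least
$$Mr\sin r\ge\tfrac12M^{1-2/p_0}.$$
Thus merging is suboptimal for every $p>1$, and for $p\ge2$ its worst-case error does not tend to zero.

## 3. Tools from discrete rough analysis

The results of this section are of a standard kind, compare [Dav08, Gub10, FZ18, BFT23]. We prove them in the form we need. Constants $C$ may change from line to line. They never depend on the depth $N$ or on the state dimension $m$.

### 3.1. Controls

A *control* is an array $\omega_{k,l}\ge0$, $0\le k\le l\le N$, with $\omega_{k,k}=0$ and $\omega_{j,k}+\omega_{k,l}\le\omega_{j,l}$.

**Lemma 3.1.** *For every $n\ge1$, $[0,N]$ can be cut into at most $2n$ intervals $[k,l]$, each satisfying $\omega_{k,l}\le\omega_{0,N}/n$ or $l=k+1$.*

*Proof.* Starting from $k$, take the largest $l$ with $\omega_{k,l}\le\omega_{0,N}/n$. If $l<N$, add $[l,l+1]$ and restart from $l+1$. At each restart $\omega_{k,l+1}>\omega_{0,N}/n$, so there are fewer than $n$ restarts. ∎

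**Lemma 3.2 (Sewing).** *Let $\theta>1$. Suppose that $|\Xi_{k,k+1}|\le\omega_{k,k+1}^\theta$ and $|\Xi_{j,l}-\Xi_{j,k}-\Xi_{k,l}|\le\omega_{j,l}^\theta$ for all $j<k<l$. Then $|\Xi_{j,l}|\le C_\theta\,\omega_{j,l}^\theta$, where $C_\theta=3/(1-2^{1-\theta})$.*

*Proof.* We use Davie's induction on $l-j$, with $\Xi_{k,k}=0$. Take the largest $k<l$ with $\omega_{j,k}\le\omega_{j,l}/2$. Then $\omega_{k+1,l}\le\omega_{j,l}/2$ as well. Splitting at $k$ and $k+1$ gives $|\Xi_{j,l}|\le(2^{1-\theta}C_\theta+3)\,\omega_{j,l}^\theta$. ∎

### 3.2. Iterated sums

A *letter* is a non-zero multi-index $a\in\mathbb N_0^d$, of weight $|a|=\sum_\mu a^\mu$. The weight $|u|$ of a word $u$ is the sum of the weights of its letters.

Fix an integer $h\ge\max(2,p)$. Let $\mathcal T$ be the span of all words, with the concatenation product, modulo words of weight greater than $h$. We write $X^u$ for the coefficient of $u$ in $X$, and use the submultiplicative norm $\|X\|=\sum_u|X^u|$. The letters of weight one identify $\mathbb R^d$ with a subspace of $\mathcal T$.

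The truncated *iterated-sums signature* [DET20] is
$$S_{k,l}:=s(z_k)\cdots s(z_{l-1}),\qquad s(z):=1+\sum_a z^a\,a,\qquad S(w):=S_{0,N},$$
where $z^a$ is the monomial with exponent $a$. Explicitly,
$$S_{k,l}^{a_1\cdots a_r}=\sum_{k\le i_1<\dots<i_r<l}z_{i_1}^{a_1}\cdots z_{i_r}^{a_r}.$$
Only the steps of a time series matter. Concatenating lists of steps multiplies the signatures.

For $X$ with constant term $1$, set $\langle X\rangle_j:=\max_{1\le|u|\le j}|X^u|^{1/|u|}$. Expanding the product gives
$$\langle XY\rangle_j\le\langle X\rangle_j+\langle Y\rangle_j. \tag{3.1}$$

**Definition 3.3.** For $p\ge1$ let
$$\omega_{k,l}:=\max_{k=k_0<\dots<k_r=l}\ \sum_i\langle S_{k_i,k_{i+1}}\rangle_{\lfloor p\rfloor}^p,\qquad |||w|||_p:=\omega_{0,N}^{1/p}.$$

From now on $\omega$ denotes this control. For $p<3$ the norm is equivalent to the one in [BFT23]. Indeed, the second-order lift $\mathbb W$ of that paper consists of the coefficients of the two-letter words of weight two, and the remaining coefficients of weight two are given by
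$$\sum_{i=k}^{l-1}z_i^{\otimes2}=(w_l-w_k)^{\otimes2}-\mathbb W_{k,l}-\mathbb W_{k,l}^\top.$$

We also have
$$|||w|||_p\le\ell(w),\qquad Q(w)\le d\,|||w|||_p^2. \tag{3.2}$$
The first bound follows from (3.1). The second follows from $\ell^p\subset\ell^2$ if $p<2$. If $p\ge2$, it holds because $\sum_k(z_k^\mu)^2$ is a coefficient of weight two.

**Lemma 3.4.** *We have $\langle S_{k,l}\rangle_h\le C\omega_{k,l}^{1/p}$.*

*Proof.* We show $|S^u_{k,l}|\le C\omega_{k,l}^{|u|/p}$ by induction on $|u|$. This is clear for $|u|\le p$, and for single steps. If $|u|>p$, then
$$S^u_{j,l}-S^u_{j,k}-S^u_{k,l}=\sum S^{u'}_{j,k}S^{u''}_{k,l},$$
summed over factorizations $u=u'u''$ into non-empty words. Lemma 3.2 applies. ∎

**Lemma 3.5.** *Let $v$ be the concatenation of pieces $v^1,\dots,v^n$. Suppose that $\langle S(v^{i+1})\cdots S(v^j)\rangle_{\lfloor p\rfloor}^p\le\Omega_{i,j}$ for a control $\Omega$ and all $i<j$. Then*
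$$|||v|||_p^p\le3^{p-1}\Big(\Omega_{0,n}+\sum_i\ell(v^i)^p\Big).$$

*Proof.* Given a partition, cut each of its intervals at the first and last junction of pieces that it contains, if any. By (3.1) this costs at most a factor $3^{p-1}$. Each new interval is a union of pieces or lies inside one piece. The former contribute at most $\Omega_{0,n}$, and those inside $v^i$ contribute at most $\ell(v^i)^p$. ∎

**Corollary 3.6.** *If $w$ consists of $n$ pieces of length at most $r$ and stays in a ball of radius $r$, then $|||w|||_p\le Cn^{1/p_0}r$, where $p_0=\min(p,2)$.*

*Proof.* Over $j$ consecutive pieces, the coefficients of weight one are at most $2r$ and those of weight two are at most $2jr^2$. For $p\le2$, apply Lemma 3.5 with $\Omega_{i,j}=C(j-i)r^p$. For $p>2$, Lemma 3.4 with exponent $2$ gives $|||w|||_p\le C|||w|||_2$. ∎

### 3.3. Expansion of the output

To letters and words we attach the differential operators
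$$F_a\phi:=\frac1{a!}D^{|a|}\phi\,\big[f_1^{\otimes a^1},\dots,f_d^{\otimes a^d}\big],\qquad F_{a_1\cdots a_r}:=F_{a_1}\cdots F_{a_r}.$$
The next proof works with test functions, in the manner of [BG17].

**Proposition 3.7.** *Let $\beta>p-1$, $h\ge\beta$ and $\|f\|_\beta\le L$. There are $B,C,\delta_0>0$, depending only on $d,p,\beta,L$, such that $|||w|||_p\le\delta_0$ implies*
$$\Big|\Phi^f_w(\xi)-\xi-\sum_{1\le|u|<\beta+1}S(w)^u\,F_u\mathrm{id}(\xi)\Big|\le B\,|||w|||_p^{\beta+1}.$$
*In particular, $|\Phi_w^f(\xi)-\xi|\le C|||w|||_p$.*

*Proof.* Put $\theta=\beta+1>p$. For a scalar function $\psi$ and $0<\alpha\le\theta$, define
$$E^{\alpha,\psi}_{k,l}:=\psi(x_l)-\sum_{0\le|u|<\alpha}S^u_{k,l}\,F_u\psi(x_k).$$
Let $\|D\phi\|_\beta\le1$. By the Leibniz rule, $\|F_u\phi\|_{\theta-|u|}\le C$ for $1\le|u|<\theta$. We prove by induction on $N$ that, for all such $\phi$,
$$|E^{\theta,\phi}_{0,N}|\le B\,\omega_{0,N}^{\theta/p}. \tag{3.3}$$
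Linear $\phi$ then give the proposition.

The constant $B$ is fixed at the end, and $\delta_0\le1$ is chosen so that $B\delta_0^{\min(1,\beta)}\le1$. The constants $C$ below depend on neither. For single steps, Taylor's formula gives $|E^{\theta,\phi}_{k,k+1}|\le C\omega_{k,k+1}^{\theta/p}$.

Let $k-j<N$ and $\delta=\omega_{j,k}^{1/p}$. By induction, $|E^{\theta,\phi}_{j,k}|\le\delta^{\max(1,\beta)}$. With Lemma 3.4 and linear $\phi$, this yields $|x_k-x_j|\le C\delta$. We claim that
$$|E^{\alpha,\psi}_{j,k}|\le C\delta^\alpha\qquad\text{whenever }0<\alpha\le\beta,\ \|\psi\|_\alpha\le1. \tag{3.4}$$

To see this, let $\tilde\psi$ be the Taylor polynomial of $\psi$ at $x_j$ of degree $\lceil\alpha\rceil-1$, multiplied by a fixed smooth radial cutoff equal to $1$ near $x_j$. Then $\|D\tilde\psi\|_\beta\le C$ and $|\psi(y)-\tilde\psi(y)|\le C|y-x_j|^\alpha$. Moreover $F_u\tilde\psi(x_j)=F_u\psi(x_j)$ for $|u|<\alpha$. Hence
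$$E^{\alpha,\psi}_{j,k}=(\psi-\tilde\psi)(x_k)+E^{\theta,\tilde\psi}_{j,k}+\sum_{\alpha\le|u|<\theta}S^u_{j,k}F_u\tilde\psi(x_j).$$
Each term is at most $C\delta^\alpha$ in absolute value, which proves (3.4).

Now $S_{j,l}=S_{j,k}S_{k,l}$ gives, for $j<k<l$,
$$E^{\theta,\phi}_{j,l}-E^{\theta,\phi}_{j,k}-E^{\theta,\phi}_{k,l}=\sum_{1\le|u|<\theta}S^u_{k,l}\,E^{\theta-|u|,F_u\phi}_{j,k}.$$
By (3.4) and Lemma 3.4, the right-hand side is bounded by $C\omega_{j,l}^{\theta/p}$. Lemma 3.2 gives (3.3) with a constant independent of $B$, and we take $B$ to be this constant. ∎

**Corollary 3.8.** *Let $\gamma>p$, $\|f\|_\gamma\le1$ and $|||w|||_p\le R$. Then the Lipschitz constant of $\Phi^f_w$ and $\|\Phi^f_w-\mathrm{id}\|_\infty$ are bounded in terms of $d,p,\gamma,R$.*

*Proof.* Apply Proposition 3.7 with $\beta=\gamma-1$ to the fields
$$(x,y)\mapsto\big(f_\mu(x),\ \chi(y)Df_\mu(x)y\big),$$
where $\chi$ is a radial cutoff equal to $1$ on $|y|\le2$. If the norm of the series is below some $\delta_1>0$ and $|y_0|=1$, then $|x_k-x_0|\le1$ and $|y_k|\le2$ for all $k$. The cutoff is then inactive, so $y_k$ is the derivative of $x_k$ in the direction $y_0$. Hence the output map is $2$-Lipschitz.

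In general, Lemma 3.1 cuts $w$ into boundedly many such blocks and single steps. Each single step has size at most $\sqrt d\,R$. ∎

**Corollary 3.9.** *Let $\gamma>p$, $h=\lceil\gamma\rceil$ and $|||w|||_p\le R$. Let $v$ be obtained by replacing disjoint blocks $w^i$ of $w$ with series $v^i$. Suppose that $w^i$ and $v^i$ both have norm at most $\delta_i\le\delta_0$. Then*
$$D_\gamma(w,v)\le C\sum_i\big(\delta_i^{\gamma+1}+\|S(w^i)-S(v^i)\|\big).$$

*Proof.* By Proposition 3.7 with $\beta=\gamma$, the $i$-th summand bounds $\|\Phi^f_{w^i}-\Phi^f_{v^i}\|_\infty$ up to a constant. Replace the blocks one at a time, from left to right. The layers that follow the current block always form a tail of $w$, so Corollary 3.8 applies to them. ∎

## 4. Shortening time series

Let $G\subset\mathcal T$ be the group generated by the exponentials $e^y$, $y\in\mathbb R^d$. It is the free nilpotent group of step $h$. We use Chow's theorem in the following form [FS82, Lemma 1.40].

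**Lemma 4.1.** *There is $C=C(d,h)$ such that every $g\in G$ is a product of at most $C$ factors $e^y$ with $|y|\le C\langle g\rangle_h$.*

An exponential is imitated by $K$ equal steps. For bounded $y$ we have $\|s(y/K)-e^{y/K}\|\le C|y|^2/K^2$, and both elements have norm at most $1+C/K$. Telescoping gives
$$\|s(y/K)^K-e^y\|\le C|y|^2/K. \tag{4.1}$$

Let $\pi:\mathcal T\to\mathcal T$ be the algebra morphism that sends the letter $a$ to the coefficient of $z^a$ in $e^z$. It is a form of Hoffman's exponential [Hof00, DET20]. It preserves weights and satisfies $\pi s(z)=e^z$. Therefore
$$g_k:=\pi S_{0,k}=e^{z_0}\cdots e^{z_{k-1}}\in G,\qquad\langle g_k\rangle_h\le C\langle S_{0,k}\rangle_h.$$
Define $J(g,z):=g\,s(z)\,e^{-z}g^{-1}$. This element describes travelling continuously to $g$, making one discrete step $z$, and travelling back. Since $J(g_k,z_k)=g_ks(z_k)g_{k+1}^{-1}$, we have
$$S(w)=J(g_0,z_0)\cdots J(g_{N-1},z_{N-1})\,g_N. \tag{4.2}$$
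Finally, for bounded $z$,
$$s(z)e^{-z}=1+P_2(z)+P_3(z)+O(|z|^4), \tag{4.3}$$
where $P_j(z)$ is the component of weight $j$. It is a homogeneous polynomial of degree $j$ in $z$.

### 4.1. Approximate matching

**Proposition 4.2.** *Let $|||w|||_p\le\delta\le1$ and let $K\ge1$ be an integer. There is a series $v$ of depth at most $CK$ and length at most $C\delta$ such that*
$$\|S(v)-S(w)\|\le C\big(Q(w)^2+\delta^2/K\big),$$
*where $C$ depends only on $d,p,h$.*

*Proof.* Put $\tau=Q(w)\le d\delta^2$. By Lemmas 3.4 and 4.1, each $g_k^{\pm1}$ is a product of at most $C$ factors $e^y$ with $|y|\le C\delta$. In particular, $\|g_k^{\pm1}\|\le C$.

**Step 1.** Consider any list of pairs $(\hat g_i,\hat z_i)$ with $\hat g_i\in\{g_0,\dots,g_{N-1}\}$ and $\sum|\hat z_i|^2=\tau$. By (4.3), $\sum_i\|J(\hat g_i,\hat z_i)-1\|\le C\tau$. Also $\sum|\hat z_i|^4\le\tau^2$. Expanding the product, we get
$$\prod_iJ(\hat g_i,\hat z_i)=1+\sum_i\hat g_i\big(P_2(\hat z_i)+P_3(\hat z_i)\big)\hat g_i^{-1}+O(\tau^2). \tag{4.4}$$
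We look for a list of bounded size for which the sum in (4.4) is the same as for the original list $(g_k,z_k)$.

**Step 2.** Set
$$A_k:=\big(g_kP_2(z_k)g_k^{-1},\,|z_k|^2\big)\in\mathcal T\times\mathbb R,\qquad B_k:=g_kP_3(z_k)g_k^{-1}\in\mathcal T.$$
Multiplying $z_k$ by $t\in\mathbb R$, with $g_k$ fixed, multiplies $A_k$ by $t^2$ and $B_k$ by $t^3$.

By Carathéodory's theorem for cones there are $\lambda_k\ge0$, at most $2\dim\mathcal T+1$ of them non-zero, with
$$\sum\lambda_kA_k=\sum A_k,\qquad\sum\lambda_kB_k=\sum B_k.$$
The pairs $(g_k,\lambda_k^{1/3}z_k)$ reproduce $\sum B_k$. In the quadratic terms they leave the deficit
$$\sum A_k-\sum\lambda_k^{2/3}A_k=\sum\Big(\frac{1+2\lambda_k}{3}-\lambda_k^{2/3}\Big)A_k.$$
All coefficients on the right are non-negative, by the inequality of arithmetic and geometric means. We may therefore apply Carathéodory's theorem again, and write the deficit as $\sum\nu_kA_k$ with $\nu_k\ge0$ and at most $\dim\mathcal T+1$ non-zero terms.

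For each non-zero $\nu_k$, add the two pairs $(g_k,\pm(\nu_k/2)^{1/2}z_k)$. Together they contribute $\nu_kA_k$ to the quadratic terms and nothing to the cubic ones.

We now have a list $(\hat g_i,\hat z_i)$ of bounded size with the required sum. The last coordinate of $A_k$ ensures that $\sum|\hat z_i|^2=\tau$. By (4.2) and (4.4),
$$\Big\|\prod_iJ(\hat g_i,\hat z_i)\cdot g_N-S(w)\Big\|\le C\tau^2.$$

**Step 3.** The new product consists of boundedly many factors $s(y)$ and $e^y$, all with $|y|\le C\delta$. Replace each $e^y$ by $s(y/K)^K$. The result is the signature of a series of depth at most $CK$ and length at most $C\delta$. By (4.1), the additional error is at most $C\delta^2/K$. ∎

### 4.2. Exact matching in weight three

The error $\delta^2/K$ comes from the quadratic variation created by travelling. If $w$ has quadratic variation in every direction, this error can be absorbed. Let $h=3$ and define $T(w)=(T_2,T_{12},T_3)$ by
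$$T_2=\sum z_k^{\otimes2},\qquad T_{12}=\sum(w_k-w_0)\otimes z_k^{\otimes2},\qquad T_3=\sum z_k^{\otimes3}.$$
This triple lies in the Euclidean space $\mathrm{Sym}^2\times(\mathbb R^d\otimes\mathrm{Sym}^2)\times\mathrm{Sym}^3$, where $\mathrm{Sym}^j$ denotes symmetric tensors over $\mathbb R^d$.

**Proposition 4.3.** *There are $\eta,C>0$, depending only on $d$, with the following property. Suppose that $\langle S(w)\rangle_3\le\Lambda$ with $\Lambda\ge1$, and that*
$$T_2\succeq\tfrac12I,\qquad|T_3|\le\eta. \tag{4.5}$$
*Then there is $v$ of depth at most $C\Lambda^9$ and length at most $C\Lambda^3$ with $S(v)=S(w)$ up to weight three.*

*Proof.* For $h=3$,
$$J(g_k,z_k)=1+P_2(z_k)+[w_k-w_0,P_2(z_k)]+P_3(z_k),$$
and any product of two non-constant terms vanishes. By (4.2), $S(w)$ is determined by $g_N$ and $T(w)$. It therefore suffices to match these. The entries of $T(w)$ are coefficients of $S(w)$, so $|T(w)|\le C\Lambda^3$.

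Fix vectors $a_i$ whose cubes form a basis of $\mathrm{Sym}^3$. Fix vectors $b_i$ whose squares form a basis of $\mathrm{Sym}^2$, scaled so that $2\sum b_i^{\otimes2}\preceq I/8$. Choose $\eta\le1/8$ so small that
$$\Big|\sum c_ia_i^{\otimes3}\Big|\le2\eta\quad\Longrightarrow\quad\sum|c_i|^{2/3}a_i^{\otimes2}\preceq I/8.$$

Let $t=(t_2,t_{12},t_3)$ lie in the closed ball of radius $\eta$ around $T(w)$. There are unique $c_i\in\mathbb R$ and $y_i\in\mathbb R^d$ with $t_3=\sum c_ia_i^{\otimes3}$ and $t_{12}=2\sum y_i\otimes b_i^{\otimes2}$. Put
$$U:=t_2-\sum|c_i|^{2/3}a_i^{\otimes2}-2\sum b_i^{\otimes2}\succeq I/8.$$
Using real cube roots, form the list of pairs $(y,z)$ consisting of
$$(0,c_i^{1/3}a_i),\qquad(y_i,\pm b_i),\qquad\big(0,\pm(U/2)^{1/2}e_\mu\big),$$
for all $i$, all $\mu$ and both signs. The list depends continuously on $t$, its entries are bounded by $C\Lambda^3$, and
$$\sum_{(y,z)}\big(z^{\otimes2},\,y\otimes z^{\otimes2},\,z^{\otimes3}\big)=t.$$

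Fix a factorization of $g_N$ as in Lemma 4.1, and consider the product
$$\prod_{(y,z)}\big(e^ys(z)e^{-z}e^{-y}\big)\cdot g_N.$$
Replace each exponential by $K$ equal steps, and call the resulting series $v(t)$. Then $\pi S(v(t))=g_N$ exactly. Each listed step $z$ starts at the point $y$, relative to the initial point. Hence $T(v(t))=t+e(t)$, where $e(t)$ is the contribution of the subdivided exponentials.

The function $e$ is continuous and $|e(t)|\le C\Lambda^9/K$. Choose $K$ of order $\Lambda^9$ so that $|e(t)|\le\eta$. By Brouwer's theorem, the map $t\mapsto T(w)-e(t)$ has a fixed point in the ball. At this point $T(v(t))=T(w)$. ∎

## 5. Compression of controlled difference equations

### 5.1. The upper bound

*Proof of Theorem 1.1(a).* Take $h=\lceil\gamma\rceil$. Let $n$ be a large integer and put
$$\delta=\Big(\frac{R^p+dR^2}{n}\Big)^{1/p},\qquad K=\lceil\delta^{1-\gamma}\rceil.$$
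Apply Lemma 3.1 to the control $\omega_{k,l}+\sum_{i=k}^{l-1}|z_i|^2$. By (3.2), we obtain at most $2n$ blocks $w^i$. Each is a single step or satisfies
$$|||w^i|||_p\le\delta,\qquad\tau_i:=Q(w^i)\le\min(d\delta^2,\delta^p). \tag{5.1}$$
Replace the blocks satisfying (5.1) by the series $v^i$ of Proposition 4.2, and keep the other blocks. The resulting series $v$ has depth at most
$$CnK\le C_1n^{(\gamma-1+p)/p}.$$

There is a constant $n_0$ such that Proposition 4.2 and Corollary 3.9 apply for all $n\ge n_0$. They give
$$D_\gamma(w,v)\le C\Big(n\delta^{\gamma+1}+\sum\tau_i^2\Big),$$
where the sum runs over the replaced blocks. Take the largest $n$ with $C_1n^{(\gamma-1+p)/p}\le M$. Then $n\delta^{\gamma+1}\le CM^{-\rho}$.

If $\gamma\le\max(3,2p-1)$, then (5.1) gives $\tau_i^2\le C\delta^{\max(4,2p)}\le C\delta^{\gamma+1}$. If instead $Q(w)\le M^{-1/2}$, then $\sum\tau_i^2\le M^{-1}\le M^{-\rho}$. In both cases the error bound follows.

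If no $n\ge n_0$ is admissible, then $M$ is bounded. We then take for $v$ the series with no steps and use Corollary 3.8.

It remains to bound $|||v|||_p$. Let $W_{i,j}$ and $V_{i,j}$ be the signatures of $w$ and $v$ over the blocks $i+1,\dots,j$. We have $\|W_{i,j}\|\le C$ by Lemma 3.4, and $\|V_{k-1,k}-W_{k-1,k}\|\le C\delta^p\le C/n$. Moreover,
$$V_{i,j}-W_{i,j}=\sum_{k=i+1}^jV_{i,k-1}\,(V_{k-1,k}-W_{k-1,k})\,W_{k,j}.$$
The discrete Grönwall inequality gives $\|V_{i,j}\|\le C$, and hence $\|V_{i,j}-W_{i,j}\|\le C(j-i)/n$. Since $(j-i)/n\le2$, it follows that
$$\langle V_{i,j}\rangle_{\lfloor p\rfloor}^p\le C\Big(\langle W_{i,j}\rangle_{\lfloor p\rfloor}^p+\frac{j-i}n\Big).$$
The right-hand side is dominated by a control of bounded total size. Also $\sum\ell(v^i)^p\le C(n\delta^p+R^p)\le C$, counting the kept steps. Lemma 3.5 finishes the proof. ∎

### 5.2. The lower bound

We need bounded vector fields that measure the quadratic variation of an arbitrary competitor $v$. Fix a smooth, compactly supported $\chi:\mathbb C\to\mathbb R$ equal to $1$ on $|\zeta|\le100$. Let $b$ be a real function of the other state coordinates.

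A *meter of type* $(\mu,b)$ is an additional coordinate $\zeta\in\mathbb C=\mathbb R^2$ with dynamics
$$\zeta_{k+1}=\zeta_k+\mathrm i\,b_k\,\chi(\zeta_k)\,\zeta_k\,z_k^\mu,\qquad\zeta_0=1,$$
where $b_k$ is the value of $b$ at layer $k$. This is of the form (1.1). The *reading* of the meter is
$$\sum_k\log\big(1+b_k^2(z_k^\mu)^2\big).$$
In the rest of the paper, $\tilde z_k$ denotes the steps of $v$, and $\mathcal E:=|\Phi^f_w(\xi)-\Phi^f_v(\xi)|$.

**Lemma 5.1.** *Suppose that all readings for $w$ are at most $8$, and that $\mathcal E\le1$.*

1. *For both series, all meters stay in $1\le|\zeta|\le100$. Corresponding readings differ by at most $2\mathcal E$.*
2. *If there is a meter of type $(\mu,1)$, then $\sum(\tilde z_k^\mu)^2\le C\big(\mathcal E+\sum(z_k^\mu)^2\big)$.*
3. *If there is also a meter of type $(\mu,2)$, then $\sum(\tilde z_k^\mu)^4\le C\big(\mathcal E+\sum(z_k^\mu)^4\big)$.*

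*The constant $C$ is absolute.*

*Proof.* We have
$$|\zeta_{k+1}|^2=|\zeta_k|^2\big(1+\chi(\zeta_k)^2b_k^2(z_k^\mu)^2\big),$$
so the modulus never decreases. Its final value is at most $e^4<55$ for $w$, and hence at most $56$ for $v$. The cutoff is thus never active, and the reading equals the final value of $\log|\zeta|^2$. Since $t\mapsto\log t^2$ is $2$-Lipschitz on $[1,\infty)$, (1) follows.

Under the hypothesis of (2), every $t=(\tilde z_k^\mu)^2$ is at most $10^4$. On this range $ct\le\log(1+t)\le t$, which gives (2).

For (3), let $\psi(t)=4\log(1+t)-\log(1+4t)$. Then
$$\psi'(t)=\frac{12t}{(1+t)(1+4t)},$$
so $ct^2\le\psi(t)\le6t^2$ on $[0,10^4]$. By (1), $\sum\psi((\tilde z_k^\mu)^2)\le\sum\psi((z_k^\mu)^2)+10\mathcal E$. ∎

*Proof of Theorem 1.1(b).* Put
$$n=\lceil M^{p/(\gamma-1+p)}\rceil,\qquad r=c_0n^{-1/p},\qquad j=\lfloor p\rfloor,$$
with $c_0\le1$ to be chosen.

Define polygons recursively. The polygon $\Gamma_0$ is the segment $re_2$. The polygon $\Gamma_{i+1}$ runs through $re_1$, then $\Gamma_i$, then $-re_1$, and then $\Gamma_i$ backwards. The element of $G$ associated with $\Gamma_j$ is a $j$-fold commutator, so its coefficients of weights $1,\dots,j$ vanish.

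Let $w$ consist of $n$ copies of $\Gamma_j$, with every edge divided into $K$ equal steps. As $K\to\infty$ we have $Q(w)\to0$. By (4.1), for large $K$ the signature $X$ of any run of copies satisfies $\langle X\rangle_j\le r$. Lemma 3.5 then gives $|||w|||_p\le Cn^{1/p}r=Cc_0$.

Let $\phi(x)=r^\gamma\cos(\pi x/r)$. Take the state $(x,y,\zeta)\in\mathbb R^4$, where $\zeta$ is a meter of type $(2,1)$ and
$$x_{k+1}=x_k+z_k^1,\qquad y_{k+1}=y_k+\phi(x_k)z_k^2,\qquad x_0=y_0=0.$$
These fields satisfy $\|f\|_\gamma\le L$, with $L$ depending only on $\gamma$.

The edges are parallel to the axes, so $y_N=n\int_{\Gamma_j}\phi(w^1)\,dw^2$ exactly. Since $\phi(\cdot+r)=-\phi$, passing from $\Gamma_i$ to $\Gamma_{i+1}$ multiplies this integral by $-2$. Hence $|y_N|=2^jnr^{\gamma+1}$.

Let $v$ have depth at most $M$, and suppose that $\mathcal E\le\min(1,nr^{\gamma+1})$. Its final $y$-coordinate has modulus at least $nr^{\gamma+1}$. Since $|\phi|\le r^\gamma$, this forces $\sum|\tilde z_k^2|\ge nr$. By Cauchy–Schwarz and Lemma 5.1(2),
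$$\frac{n^2r^2}{M}\le\sum(\tilde z_k^2)^2\le C\big(\mathcal E+Q(w)\big).$$
For $K$ large enough, independently of $v$, we conclude that in all cases
$$\mathcal E\ge c\min\Big(1,\ nr^{\gamma+1},\ \frac{n^2r^2}M\Big)\ge c'M^{-\rho}.$$

Finally, replace $(f,w)$ by $(f/L,Lw)$. Choosing $c_0$ small and then $K$ large ensures $|||Lw|||_p\le R$ and $Q(Lw)\le M^{-1/2}$. ∎

### 5.3. Random weights

*Proof of Theorem 1.2(a).* We may assume $M<N$, since otherwise $v=w$ will do. Take $p=5/2$ and $\gamma=h=3$.

For $n\le N$, cut $w$ into $n$ blocks $w^i$ of depths $N_i\in\{\lfloor N/n\rfloor,\lceil N/n\rceil\}$. Put $\sigma_i=(N_i/N)^{1/2}\le(2/n)^{1/2}$. The rescaled block $w^i/\sigma_i$ has the same form as $w$, with $N_i$ in place of $N$. Let
$$\Lambda_i:=1+C\,|||w^i/\sigma_i|||_{5/2},$$
with $C\ge1$ as in Lemma 3.4. By Lemma A.1, every moment of $\Lambda_i$ is bounded uniformly in $i,n,N$.

Call a block *good* if $w^i/\sigma_i$ satisfies (4.5). For the rescaled block, $T_2=N_i^{-1}\sum X_k^{\otimes2}$ and $T_3=N_i^{-3/2}\sum X_k^{\otimes3}$. Therefore
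$$\mathbb E|T_2-I|^2+\mathbb E|T_3|^2\le C/N_i,$$
and the block fails to be good with probability at most $C/N_i$.

Replace each good block by the series from Proposition 4.3, multiplied by $\sigma_i$. Keep the other blocks. The depth of the resulting series $v$ is at most
$$Z:=\sum_i\big(C\Lambda_i^9+N_i\mathbf 1_{\{w^i\text{ is not good}\}}\big),\qquad\text{and}\qquad\mathbb EZ\le Cn.$$
By Markov's inequality there is $C_\varepsilon\ge1$ such that, with probability at least $1-\varepsilon$,
$$Z\le C_\varepsilon n,\qquad\sum_i(\sigma_i\Lambda_i^3)^4\le C_\varepsilon/n,\qquad|||w|||_{5/2}\le C_\varepsilon.$$

A good block and its replacement have the same signature, and both have norm at most $C\sigma_i\Lambda_i^3$. For $n\ge n_0(\varepsilon)$, the second inequality makes all these norms at most $\delta_0$. Corollary 3.9 then gives $D_3(w,v)\le C/n$.

Take $n=\lfloor M/C_\varepsilon\rfloor$. If this is less than $n_0$, use the series with no steps and Corollary 3.8. ∎

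*Proof of Theorem 1.2(b).* Let the state consist of two meters, of types $(1,1)$ and $(1,2)$. If $c$ is small, the condition $1\le M\le cN$ forces $N$ to be large. Then, with probability at least $1-\varepsilon$,
$$\tfrac34\le\sum(z_k^1)^2\le2,\qquad\sum(z_k^1)^4\le C_\varepsilon/N\le\tfrac12.$$
On this event both readings for $w$ are at most $8$, and the first is at least $1/2$.

Suppose that $\mathcal E\le1/8$. Lemma 5.1(1) gives $\sum(\tilde z_k^1)^2\ge1/4$. By Cauchy–Schwarz and Lemma 5.1(3),
$$\frac1{16M}\le\sum(\tilde z_k^1)^4\le C\Big(\mathcal E+\frac{C_\varepsilon}N\Big).$$
For $M\le cN$ and $c$ small, this gives $\mathcal E\ge c/M$. ∎

### 5.4. Smooth vector fields

Smooth fields can extract very little from a small loop. However, quadratic variation in a third coordinate provides a clock, and the fields can check that the loops keep pace with it.

*Proof of Theorem 1.3.* **Step 1.** The state consists of two real coordinates,
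$$x_{k+1}=x_k+z_k^1,\qquad y_{k+1}=y_k+\sin(x_k)\,z_k^2,\qquad x_0=y_0=0,$$
and six meters, of types
$$(1,1),\quad(2,1),\quad(3,1),\quad(3,2),\quad(3,\sin x),\quad(3,\tanh(y-q)).$$
Here $q$ is a smooth, compactly supported function of the third meter, equal to $\log|\zeta|^2$ on $1\le|\zeta|\le100$. The fields and all their derivatives are bounded.

Let $n=\max(n_0,\lceil M^{p_0/(4+p_0)}\rceil)$, where $n_0$ is an absolute constant fixed below. Put $r=c_0n^{-1/p_0}$ with $c_0\le1$, and $\tau=r\sin r$. Then $r^2/2\le\tau\le r^2\le1/n$. Define $\sigma>0$ by $\log(1+\sigma^2)=\tau$, so that $\sigma^2\le2\tau$.

The series $w$ consists of $n$ pieces. The $i$-th piece is the single step $(-1)^i\sigma e_3$, followed by the square $re_1,re_2,-re_1,-re_2$ with each edge divided into $K$ steps. By Corollary 3.6, $|||w|||_p\le Cc_0\le R$ if $c_0$ is small.

For $w$, the first two readings tend to $0$ as $K\to\infty$. The third equals $n\tau$, and the fourth is at most $4n\tau\le4$. The last two vanish, because $x=0$ and $y=q$ at the start of each piece. Thus Lemma 5.1 is applicable.

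**Step 2.** Let $v$ have depth at most $M$, and suppose that $\mathcal E\le n\tau^3/4$. From now on $x_k,y_k,q_k$ refer to $v$. Put $t_k=q_{k+1}-q_k=\log(1+(\tilde z_k^3)^2)$.

By concavity, $\log(1+b^2t)\ge b^2\log(1+t)$ for $|b|\le1$. Lemma 5.1 therefore gives
$$\sum t_k\ge\frac{n\tau}2,\qquad\sum t_k^2\le Cn\tau^2,\qquad\sum\big(\sin^2x_k+\tanh^2(y_k-q_k)\big)\,t_k\le n\tau^3.$$
Call an index $k$ *regular* if $t_k$, $|\sin x_k|$ and $2|\tanh(y_k-q_k)|$ are all at most $A\tau$. The sum of $t_k$ over the other indices is at most $(C/A+4/A^2)\,n\tau$. Fix an absolute constant $A\ge1$ that makes this at most $n\tau/4$, and take $n_0\ge40A$.

The regular indices then carry total mass $\sum t_k\ge n\tau/4$. Since $A\tau\le1$, they also satisfy $|y_k-q_k|\le A\tau$.

**Step 3.** Select the first regular index. Then repeatedly select the next regular index at which $q$ has increased by at least $4A\tau$ since the last selection.

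The intervals $[q_k,q_k+t_k)$ are disjoint. Hence the regular indices from one selection up to, but not including, the next carry mass at most $5A\tau$, and so do those from the last selection onwards. We therefore select at least $n/(20A)\ge2$ indices.

Between consecutive selected indices, $y$ changes by at least $2A\tau$. Let $\lambda$ be the sum of $|\tilde z_k^1|+|\tilde z_k^2|$ over this stretch. There we have $|\sin x_k|\le A\tau+\lambda$, so
$$2A\tau\le(A\tau+\lambda)\lambda.$$
As $A\tau\le1$, this forces $\lambda\ge\sqrt{A\tau}\ge r/2$. Summing over the stretches gives $\sum(|\tilde z_k^1|+|\tilde z_k^2|)\ge cnr$.

By Cauchy–Schwarz and Lemma 5.1(2),
$$n^2r^2/M\le C\big(\mathcal E+nr^2/K\big).$$
For $K$ large, we conclude that in all cases
$$\mathcal E\ge c\min\big(nr^6,\ n^2r^2/M\big)\ge c'M^{-(6-p_0)/(4+p_0)}.\qquad∎$$

## Appendix A. Moments of the norm of a random walk

**Lemma A.1.** *For $w$ as in Theorem 1.2 and every $r\ge1$, we have $\sup_N\mathbb E\,|||w|||_{5/2}^r<\infty$.*

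*Proof.* This is Kolmogorov's chaining argument. We may assume $r>10$. The sums $\sum_iz_i^\mu$ and $\sum_i(w^\mu_i-w^\mu_k)z_i^\nu$ are martingales, to which we apply Burkholder's inequality. To $\sum_iz_i^\mu z_i^\nu$ we apply Minkowski's inequality. Together these give
$$\big\|\langle S_{k,l}\rangle_2\big\|_{L^r}\le C\Big(\frac{l-k}N\Big)^{1/2}.$$
Let $Y_j$ be the maximum of $\langle S_{i2^j,(i+1)2^j}\rangle_2$ over all such intervals contained in $[0,N]$. Then $\|Y_j\|_{L^r}\le C(2^j/N)^{1/2-1/r}$.

Every $[k,l]$ is a union of consecutive dyadic intervals, with at most two of each size. By (3.1),
$$\langle S_{k,l}\rangle_2\le2\sum_{2^j\le l-k}Y_j\le\Big(\frac{l-k}N\Big)^{2/5}Y,\qquad Y:=2\sum_{2^j\le N}\Big(\frac N{2^j}\Big)^{2/5}Y_j.$$
Hence $|||w|||_{5/2}\le Y$. Since $1/2-1/r>2/5$, the norm $\|Y\|_{L^r}$ is bounded uniformly in $N$. ∎
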